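# Where the Robot Stops: The Deadlock Set of a Force-Controlled Nonholonomic Robot under an Energy-Type Barrier Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Han, and Wang park a force-controlled unicycle with a $\gamma m$-quadratic program that combines a polar control Lyapunov function with the barrier $h=h_0(p)-l_vv^2-l_\omega\omega^2$. They note that the robot may stop at an obstacle. We ask where it stops. For smooth obstacles and $l_v,l_\omega>0$, we determine the deadlock poses up to a null set: they are the contact poses at which the virtual velocity command points into the obstacle. This set is two-dimensional, is independent of the gains, and attracts an open set of initial states. For a circular obstacle it contains more than half of all contact poses. If the barrier is tuned to intervene late enough, a transversal first collision that would have occurred while approaching the target becomes a deadlock. We also give local conditions under which trapping persists for other designs. They cover the unicycle under any safety filter whose correction does no positive work, and general robots under energy-type barriers with smooth, strongly convex costs.

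## 1 Introduction

Quadratic programs (QPs) built from control Lyapunov functions (CLFs) and control barrier functions (CBFs) are a standard way to add safety to a stabilizing design [3,4]. For a robot driven by forces, a position constraint $h_0\ge0$ has relative degree two. One remedy is to subtract a kinetic energy from $h_0$ [6]. Wang, Han, and Wang [1] use such a barrier for the unicycle, together with a global CLF for the polar parking law of [5]. Their earlier design [2] uses a reciprocal version.

Remark 4 of [1] observes that the robot may come to rest in front of an obstacle. It compares this with the undesired equilibria of Reis, Aguiar, and Tabuada [8], and suggests additional QP constraints as a remedy. It leaves open whether stopping is exceptional or typical.

The existing theory suggests that it is exceptional for round obstacles. Undesired equilibria are characterized by collinearity conditions involving $L_gh$ [8–10]. For a single integrator driven radially to its target past a disc, the safety filter has one undesired equilibrium, and it is a saddle. Mestres et al. [10] give examples of stable equilibria and of continua, as well as conditions under which equilibria are isolated. Their analysis requires a strict CBF. An energy-type barrier is not strict: $L_gh$ vanishes at every rest state, including all the states where stopping occurs.

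Related work treats multi-robot deadlock [11] and local minima caused by the shape of a nonholonomic robot [13]. The recent paper [14] adds an auxiliary constraint to limit the time spent near the boundary under non-strict CBFs. It is also well known that a position-only barrier for the kinematic unicycle cannot act on the steering input [12]. The barrier of [1] does act on both inputs, so that observation does not settle its behavior.

In this paper we determine where the controller of [1] stops, and show that similar traps occur in two broad classes of designs.

1. We identify its deadlock poses up to a null set and prove that they attract an open set (Theorem 1). No choice of positive gains removes them.
2. We show that a barrier tuned to intervene late converts transversal first collisions, made while approaching the target, into deadlocks (Theorem 2).
3. For the unicycle with a damped nominal law and restoring steering, we show that every safety filter whose correction does no positive work has a trap at each head-on pose. The curvature of the obstacle plays no role (Theorem 3).
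4. For a fully actuated robot with an energy-type barrier and a smooth, strongly convex cost, we show that every smooth compact obstacle of nonzero Euler characteristic carries a trap, provided that the nominal acceleration at rest does not vanish on the obstacle (Theorem 4). This includes balls.

That energy-type barriers produce a damping correction is visible in the formulas of [6] and is developed by Califano [7]. Our proofs use the classical Lagrange–Dirichlet energy argument and Chetaev's device of a cross term. To our knowledge, the turning estimate of Proposition 1 and the four theorems are new. They concern motion near obstacles and are consistent with the successful runs in [1], since braking at a distance can change the path.

Section 2 recalls the controller. Section 3 contains the main results, Section 4 evaluates them on the data of [1], and Section 5 concludes. Proposition 1 is proved in the Appendix.

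## 2 Preliminaries on Safety-Critical Control

*Notation:* We write $s^\pm=\max\{\pm s,0\}$. The letters $c,C$ denote positive constants that may change from line to line.

The robot has pose $q=(p,\theta)$, velocity $\nu=(v,\omega)$, and state $x=(q,\nu)$. Its dynamics are

$$\dot p=ve,\qquad \dot\theta=\omega,\qquad \dot\nu=u,\qquad e:=(\cos\theta,\sin\theta).\tag{1}$$

Put $-p=\rho(\cos\psi,\sin\psi)$ with $\rho>0$, and $\alpha=\psi-\theta$. As in [1], the angles are real-valued. The virtual controls and the CLF of [1] are

$$v^*=k_\rho\rho\cos\alpha=-k_\rho\,p\cdot e,\qquad \omega^*=k_\alpha\alpha+k_\rho\operatorname{sinc}(2\alpha)(\alpha+\lambda\psi),$$

$$V=V_0(q)+\frac{(v-v^*)^2}{2k_z\rho^2}+\frac{(\omega-\omega^*)^2}{2k_\omega}.$$

Here $\operatorname{sinc}s=\sin s/s$, all gains are positive, and $V_0$ is smooth. With the scaled input $\bar u=(u_v/\rho,u_\omega)$ and a prescribed decay rate $\sigma(x)$, we have $\dot V+\sigma=a-b\cdot\bar u$, where

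$$a:=\dot V|_{u=0}+\sigma,\qquad b=(b_v,b_\omega):=\Big(\frac{v^*-v}{k_z\rho},\ \frac{\omega^*-\omega}{k_\omega}\Big).$$

We assume that $\sigma$ is positive and locally Lipschitz, and that $a<0$ wherever $b=0$. The construction in [1] has these properties. (The rate displayed after its QP is negative; we reverse its sign, as the definition of a CLF there requires.) At a rest state $\dot V|_{u=0}=0$, so $a>0$ and $b\ne0$.

Let $h_0:\mathbb R^2\to\mathbb R$ be smooth, with zero as a regular value and $h_0(0)>0$. An *obstacle* is a component of $\{h_0\le0\}$, and a *contact pose* is a pose with $h_0(p)=0$. Set

$$h=h_0-l_v(v^2+\ell\omega^2),\qquad \ell:=l_\omega/l_v,\qquad g:=\nabla h_0\cdot e,\qquad n:=(\rho v,\ \ell\omega),\tag{2}$$

where $l_v,l_\omega>0$. Then $\dot h_0=gv$. The $\gamma m$-QP of [1,4] is

$$\min\ \tfrac12\big(|\bar u|^2+m|\delta|^2\big)\quad\text{s.t.}\quad \gamma_f(a)\le b\cdot(\bar u+\delta),\qquad 2l_v\,n\cdot\bar u\le gv+\alpha_h(h).\tag{3}$$

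Here $m,\gamma\ge1$, $\gamma_f(s)=\gamma s^+-s^-$, and $\alpha_h$ is a locally Lipschitz function of class $\mathcal K$.

We work on $\mathcal X:=\{\rho>0,\ h>0\}$. There, the first constraint is strict if $b=0$, and the second is strict if $n=0$. Hence (3) is feasible and its active constraints have linearly independent gradients. The minimizer and multipliers of a strongly convex QP with this property and locally Lipschitz data are locally Lipschitz [15].

Closed-loop solutions are therefore unique and depend continuously on their initial states. Since $\dot h\ge-\alpha_h(h)$, the value of $h$ stays bounded away from zero on bounded time intervals. A solution thus continues as long as it stays in a compact subset of $\{\rho>0\}$.

**Definition 1.** A pose $\bar q$ with $\bar p\neq0$ is a *deadlock* if some solution in $\mathcal X$ converges to $(\bar q,0)$. A rest state $(\bar q,0)$ at a contact pose is a *trap* for a class of solutions if, for each neighborhood $\mathcal U$ of it, no solution in the class that starts sufficiently close to it leaves $\mathcal U$.

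## 3 Problem Formulation and Main Results

The problem is to find all deadlocks of (1), (3), and to decide whether the initial states that lead to them form a negligible set.

### 3.1 The barrier as friction

The Karush–Kuhn–Tucker (KKT) conditions for (3) give multipliers $\mu_1,\mu_2\ge0$ with $\delta=\mu_1b/m$ and

$$\dot v=\mu_1\rho b_v-\mu_2\rho^2v,\qquad \dot\omega=\mu_1b_\omega-\mu_2\ell\omega.\tag{4}$$

Where $a>0$, complementary slackness in the first constraint gives

$$\mu_1=\Big(\mu_0+\bar m\,\mu_2\frac{b\cdot n}{|b|^2}\Big)^+,\qquad \bar m:=\frac m{m+1},\qquad \mu_0:=\frac{\bar m\gamma a}{|b|^2}.\tag{5}$$

The obstacle enters (4) only through the scalar friction coefficient $\mu_2$, which can be arbitrarily large near contact. We therefore need an estimate that holds for every friction history.

**Proposition 1 (Turning estimate).** *Fix $\ell>0$, $\bar m\in[0,1)$, and $M\ge1$. Let $\nu$ be a locally absolutely continuous solution of (4) on $[0,\tau)$, where $\tau\le\infty$ and $\mu_1$ is given by the first formula in (5). Let the coefficients be arbitrary measurable functions of time such that*

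$$\rho,\ \mu_0,\ b_v\in[1/M,M],\qquad |b_\omega|\le M,\qquad \mu_2\ge0.$$

*Then there is a constant $\Gamma=\Gamma(\ell,\bar m,M)$ with the following properties.*

*(i) We have $v(t)\ge0$ for $t\ge\Gamma|\nu(0)|$, and $\int_0^\tau v^-\le\Gamma|\nu(0)|^2$.*

*(ii) For every $t<\tau$,*

$$|\nu(t)|^2+\int_0^t|\omega|\ \le\ \Gamma\Big(|\nu(0)|^2+\int_0^tv^+\Big).$$

*Proof.* See Appendix A. ∎

The case $b_v<0$ follows by changing the signs of $v$ and $b_v$. Below we use this symmetry, changing the sign of $g$ as well.

**Remark 1.** A differential-drive robot can turn on the spot. Under (4), a robot that starts at rest and is pushed forward loses this ability: its total turning is at most a constant times the distance it advances. This holds however hard the barrier brakes.

### 3.2 The deadlock set

Define

$$D:=\{q:\ h_0(p)=0,\ \ (p\cdot e)(\nabla h_0\cdot e)>0\}.$$

These are the contact poses at which $gv^*<0$, that is, at which the virtual velocity points into the obstacle.

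**Theorem 1 (Deadlock set).** *Consider (1), (3) under the assumptions of Section 2.*

*(a) For each $\bar q\in D$ there are $r_0,\Gamma>0$ such that every solution starting in $\mathcal X$ within distance $r_0$ of $(\bar q,0)$ exists for all $t\ge0$, satisfies*

$$\sup_{t\ge0}|\nu|^2+\int_0^\infty|\nu|\ \le\ \Gamma\big(h_0(p(0))+|\nu(0)|^2\big),\tag{6}$$

*and converges to a point of $D\times\{0\}$. For fixed $\ell$, the constants do not depend on $l_v$ or $\alpha_h$.*

*(b) Every pose in $D$ is a deadlock. The set $\mathcal B\subset\mathcal X$ of initial states whose solutions converge to a point of $D\times\{0\}$ is open.*

*(c) Every deadlock is a contact pose with $(p\cdot e)(\nabla h_0\cdot e)\ge0$.*

*Proof.* At a rest state in $\mathcal X$, the barrier constraint is inactive and $\bar u=\mu_0b\ne0$. So $\mathcal X$ contains no equilibrium, and every deadlock is a contact pose.

(a) By symmetry, assume that $b_v>0$ and $g<0$ at $(\bar q,0)$. Choose a closed ball $\mathcal N$ about this state, and $M\ge1$, such that on $\mathcal N$ we have $a>0$, $v^*>0$, $-g\in[1/M,M]$, and the bounds of Proposition 1. These choices do not involve $l_v$ or $\alpha_h$.

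While the solution remains in $\mathcal N$,

$$0\le h_0(p(t))\le h_0(p(0))-\frac1M\int_0^tv^++M\int_0^tv^-.$$

By Proposition 1(i), $\int_0^t v^+\le C\big(h_0(p(0))+|\nu(0)|^2\big)$. Proposition 1(ii) then gives (6) up to the exit time from $\mathcal N$. Since $|\dot q|=|\nu|$, no exit occurs if $r_0$ is small. Thus (6) holds on $[0,\infty)$ and the pose converges.

There are times $t_k\to\infty$ with $\nu(t_k)\to0$. Applying Proposition 1(ii) from $t_k$ shows that $\nu(t)\to0$. The limit pose is a deadlock, hence a contact pose, and $gv^*<0$ there. So it lies in $D$.

(b) For $x\in\mathcal B$, let $\Lambda(x)\in D$ be the limit pose. Solutions starting near $x$ come close to $(\Lambda(x),0)$ at a common finite time, by continuous dependence. Part (a), applied at $\Lambda(x)$, shows that $\mathcal B$ is open and that $\Lambda$ is continuous.

Fix $\bar q\in D$ and a small closed disc $\Delta$ centered at $\bar q$ in a chart of the surface of contact poses. For $q\in\Delta$ and small $\eta>0$, put $q_\eta=(p+\eta\nabla h_0(p),\theta)$. By (a), $(q_\eta,0)\in\mathcal B$ and $\Lambda(q_\eta,0)=q+O(\eta)$, uniformly on $\Delta$. For small $\eta$, the continuous map

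$$q\mapsto\bar q+q-\Lambda(q_\eta,0)$$

therefore sends $\Delta$ into itself. Brouwer's theorem gives a fixed point, and there $\Lambda(q_\eta,0)=\bar q$.

(c) Suppose that $(p\cdot e)g<0$ at a deadlock. By symmetry, assume that $b_v>0$ and $g>0$ near the limit state. Proposition 1(i) gives $v\ge0$ for large $t$. Then $h_0(p(t))$ is positive and eventually nondecreasing, so it cannot tend to zero. This is a contradiction. ∎

**Remark 2.** Over each boundary point, the sets in (b) and (c) differ by at most four headings modulo $2\pi$. At the point of a compact obstacle farthest from the target, $\nabla h_0$ is a positive multiple of $p$. Every heading not perpendicular to $p$ is a deadlock there. Thus, if a compact obstacle is present, convergence to the target is never almost global.

**Remark 3.** Proposition 1 assumes no continuity of $b$ and no sign for $b_\omega$. With $\bar m=0$ and $\mu_0=1$, equation (4) describes the ordinary safety filter in the norm $|\bar u|$, applied to a command $b(t)$. The proof of (6) then applies to any bounded command whose forward component pushes into the obstacle and is bounded away from zero. Adding a bounded steering command therefore does not free a robot that is close enough to rest at contact. The forward push must be withdrawn.

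One might try to help the robot by making the barrier less conservative. The next result describes the outcome. Let the *unconstrained controller* be (3) without its second constraint.

**Theorem 2 (Collisions become deadlocks).** *Let $x_\circ$ be a solution under the unconstrained controller, starting with $h_0>0$. Suppose that it first reaches a contact pose $q_*$ at time $t_*$, and that $\dot h_0<0$ and $\dot\rho<0$ at that time. Fix $\ell>0$ and $\eta>0$, and let $\alpha_h(s)=\kappa s$. Then, for all sufficiently small $l_v$ and $1/\kappa$, the solution of (1), (3) from $x_\circ(0)$ converges to a deadlock within distance $\eta$ of $q_*$.*

*Proof.* At time $t_*$ we have $gv<0$ and $v\,(p\cdot e)<0$, so $q_*\in D$. By symmetry, assume that $v>0$. Choose a ball $N$ of poses about $q_*$, and $M\ge1$, such that

$$v^*,\ \rho,\ -g\in[1/M,M],\qquad |\omega^*|\le M\qquad\text{on }N.$$

Increase $M$ so that $v\in[1/M,M]$ and $|\omega|\le M$ along $x_\circ$ near $t_*$.

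Fix $t_1<t_*$ close to $t_*$, and put $d=h_0(p_\circ(t_1))$. On $[0,t_1]$, the state and input of $x_\circ$ are bounded and $h_0\ge c$. For small $l_v$ and $1/\kappa$, we have $h>0$ and the barrier constraint is inactive along this arc. So the two solutions agree up to $t_1$.

After $t_1$, and while $q\in N$, equation (4) reads

$$\dot v=\frac{\mu_1}{k_z}(v^*-v)-\mu_2\rho^2v,\qquad \dot\omega=\frac{\mu_1}{k_\omega}(\omega^*-\omega)-\mu_2\ell\omega.$$

Hence $0<v\le M$ and $|\omega|\le M$.

Put $\beta=\min\{1,\ell/M^2\}$ and $R=|\omega|v^{-\beta}$. If $R\ge K$ and $K$ is large, then $v\le1/(2M)$ and $|\omega|\ge Kv$. In that case

$$\frac{\dot R}R\le\frac{\mu_1}v\Big(\frac M{k_\omega K}-\frac\beta{2Mk_z}\Big)+\mu_2(\beta\rho^2-\ell)\le0.$$

Taking also $K\ge M^2\ge R(t_1)$, we obtain $|\omega|\le Kv^\beta$. The constant $K$ is independent of $t_1$, $l_v$, and $\kappa$.

Since $h_0\ge0$, we have $\int_{t_1}^t v\le Md$ while $q\in N$. During $[t_1,t_1+\sqrt d]$ the pose moves by at most $2M\sqrt d$, so it stays in $N$ if $t_1$ is close enough to $t_*$. At some time $t_2$ in this interval,

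$$v(t_2)\le M\sqrt d,\qquad |\omega(t_2)|\le K(M\sqrt d)^\beta.$$

By choosing $t_1$ first, we can thus make $x(t_2)$ as close to $(q_*,0)$ as we wish, uniformly over all sufficiently small $l_v$ and $1/\kappa$. Theorem 1(a), whose constants are independent of these two parameters, completes the proof. ∎

### 3.3 Other barriers

Theorem 1 uses $l_\omega>0$. For ordinary safety filters, we now show that neither deleting this term nor reshaping the velocity penalty prevents trapping.

Let $f(q,\nu)$ be a smooth nominal law, and let $G(q)$ be a smooth, symmetric, positive definite weight. Put

$$F=(F_v,F_\omega):=G(q)f(q,0).$$

We call a locally absolutely continuous solution of (1) *passively corrected* if $h_0\ge0$ along it and

$$u=f+w,\qquad \nu^\top Gw\le0\quad\text{almost everywhere}.$$

No bound on $w$ is assumed.

**Theorem 3 (Passive corrections).** *Let $\bar q$ be a contact pose with the following properties.*

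*(H1) The nominal force is head-on and the steering is restoring: $gF_v<0$, $F_\omega=0$, and $\partial_\theta F_\omega<0$ at $\bar q$.*

*(H2) The nominal law is damped: $\nu^\top G(\bar q)\,\partial_\nu f(\bar q,0)\,\nu<0$ for all $\nu\ne0$.*

*Then $(\bar q,0)$ is a trap for the class of all passively corrected solutions.*

*Proof.* All estimates are made in a small neighborhood of $(\bar q,0)$. By (H2), the energy $E=\frac12\nu^\top G\nu$ satisfies

$$\dot E\le F\cdot\nu-c|\nu|^2.\tag{7}$$

The work $F\cdot\nu$ need not be the derivative of a potential. We construct a substitute.

Write $\dot q=vX_1+\omega X_2$, where $X_1=(e,0)$ and $X_2=\partial_\theta$. Let $Z=X_2-(F_\omega/F_v)X_1$, the direction of motion in which $F$ does no work. Then

$$\dot q=\omega Z+\frac{F\cdot\nu}{F_v}X_1.\tag{8}$$

Since $X_2h_0\equiv0$, we have $Zh_0=-gF_\omega/F_v$. By (H1),

$$Zh_0(\bar q)=0,\qquad Z^2h_0(\bar q)=-\frac g{F_v}\,\partial_\theta F_\omega<0.$$

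So $\Sigma=\{Zh_0=0\}$ is locally a surface transverse to $Z$.

Let $s$ be the flow time of $Z$ measured from $\Sigma$. Let $U$ be the first integral of $Z$ that equals $h_0$ on $\Sigma$. Taylor's formula along the flow gives

$$cs^2\le U-h_0\le Cs^2.$$

In particular, $X_1U(\bar q)=g(\bar q)\ne0$. Choose another first integral $Y$ so that $(s,U,Y)$ are coordinates centered at $\bar q$. By (8),

$$\dot U=-\phi\,F\cdot\nu,\qquad \dot Y=\chi\dot U,\qquad \phi:=-\frac{X_1U}{F_v}>0,\qquad \chi:=\frac{X_1Y}{X_1U}.$$

Set $S=U+\phi E$. Because $h_0\ge0$, we have $U\ge cs^2$, and hence $S\ge c(s^2+|U|+|\nu|^2)$. By (7) and $\dot\phi=O(|\nu|)$,

$$\dot S\le-c|\nu|^2.$$

This controls every coordinate except $Y$. For that one,

$$\Big|\frac d{dt}(Y+\chi\phi E)\Big|=\big|\chi\dot S+\dot\chi\,\phi E\big|\le-C\dot S.$$

Integration gives

$$s^2+|U|+|\nu|^2+|Y-Y(0)|\le C\,S(0)$$

up to the exit time from the neighborhood. Since $S$ vanishes at $(\bar q,0)$, the claim follows. ∎

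**Remark 4.** Let $h$ be any $C^1$ barrier such that:

- slowing down never decreases it, that is, $\partial_\nu h\cdot\nu\le0$;
- $h\ge0$ implies $h_0\ge0$;
- $h(q,0)>0$ whenever $h_0(p)>0$.

Examples are (2) with $l_\omega\ge0$, and the stopping-distance barrier $h_0-l\,((\dot h_0)^-)^2$.

Consider the filter that minimizes $w^\top Gw$ subject to $\dot h\ge-\alpha_h(h)$. Its correction $w$ is a nonnegative multiple of $G^{-1}\partial_\nu h$, so its solutions starting in $\{h>0\}$ are passively corrected. Under (H1) and (H2), a nonempty open set of strictly safe initial states is therefore trapped. To avoid this, the filter must use a barrier that gives up one of the three listed properties.

The hypotheses hold for the nominal law of [1]. Writing $\dot v^*,\dot\omega^*$ for derivatives along (1), that law is

$$f=\Big(\dot v^*-\frac{v(v-v^*)}\rho\cos\alpha-k_z(v-v^*),\ \ \dot\omega^*-k_\omega(\omega-\omega^*)\Big).\tag{9}$$

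**Proposition 2.** *Let $f$ be given by (9), and let $G$ be diagonal. Every compact obstacle has a contact pose that satisfies (H1) for all $k_z,k_\omega>0$, and satisfies (H2) when $k_z$ and $k_\omega$ are large enough.*

*Proof.* We have $f(q,0)=(k_zv^*,k_\omega\omega^*)$. Take the point of the obstacle farthest from the target. There $gv^*<0$ for $|\alpha|<\pi/2$. On this interval $\operatorname{sinc}(2\alpha)>0$, and

$$\frac{\omega^*}{\operatorname{sinc}(2\alpha)}=\frac{k_\alpha\alpha}{\operatorname{sinc}(2\alpha)}+k_\rho(\alpha+\lambda\psi).$$

The right side has positive derivative in $\alpha$ and maps the interval onto $\mathbb R$. At its zero, $\partial_\theta\omega^*=-\partial_\alpha\omega^*<0$, which gives (H1).

Finally, $\partial_\nu f(q,0)+\operatorname{diag}(k_z,k_\omega)$ does not depend on $k_z$ or $k_\omega$. This gives (H2) for large gains. ∎

### 3.4 Other robots and other costs

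We now keep the energy-type barrier and generalize the robot and the cost. Consider

$$\dot q=B(q)\nu,\qquad \dot\nu=u,\qquad h=h_0(q)-\tfrac12\nu^\top L(q)\nu,$$

in any dimension. Here $B,L,h_0$ are smooth, $L$ is symmetric positive definite, and zero is a regular value of $h_0$.

Let $u$ minimize a cost $J(x,\cdot)$ subject to $\dot h\ge-\alpha_h(h)$. Near the rest states under consideration, assume that $J(x,\cdot)$ is strongly convex with a Lipschitz gradient, uniformly in $x$. Assume also that its unconstrained minimizer $f(x)$ is continuous. These assumptions cover the filters of [6] for fully actuated robots with continuous time-invariant nominal laws. After the slack variable is eliminated, they also cover relaxed CLF–CBF QPs and the $\gamma m$-QP near rest states other than the target.

**Theorem 4 (Energy-type barriers).**

*(a) Suppose that $h_0(\bar q)=0$, that $\bar f:=f(\bar q,0)\ne0$, and that $L\bar f=-sB^\top\nabla h_0$ at $\bar q$ for some $s>0$. Then $(\bar q,0)$ is a trap for the locally absolutely continuous closed-loop solutions in $\{h\ge0\}$.*

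*(b) Suppose that $B=I$. Let $O$ be a compact obstacle with nonzero Euler characteristic, and let $f(\cdot,0)$ be continuous and nowhere zero on $O$. Then some $\bar q\in\partial O$ satisfies the hypothesis of (a).*

*Proof.* (a) Change the velocity coordinates linearly so that $L(\bar q)=I$, and put $w=u-f$. If $\nu=0$, the constraint holds for every input, so $w=0$. Otherwise the KKT conditions give

$$\nabla_uJ(x,u)-\nabla_uJ(x,f)=-\mu L\nu,\qquad \mu\ge0.$$

Strong convexity yields $\mu\,w\cdot L\nu\le-c|w|^2$, and the Lipschitz bound yields $\mu|L\nu|\le C|w|$. Hence, near $(\bar q,0)$,

$$w\cdot\nu\le-4\epsilon|w||\nu|$$

for some $\epsilon\in(0,1/4]$.

The function $\varphi(\nu)=|\nu|\,(\bar f\cdot\nu)/|\bar f|$ is $C^1$. It satisfies $|\nabla\varphi|\le2|\nu|$ and $\nabla\varphi\cdot\bar f\ge|\bar f||\nu|$. Define

$$S=sh_0+\tfrac12|\nu|^2-\epsilon\varphi(\nu).$$

Then $S\ge\frac14|\nu|^2$ on the safe set, and

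$$\dot S=(sB^\top\nabla h_0+f)\cdot\nu-\epsilon\nabla\varphi\cdot f+(\nu-\epsilon\nabla\varphi)\cdot w.$$

The last term is nonpositive, and the coefficient of $\nu$ in the first term vanishes at $(\bar q,0)$. So $\dot S\le-\frac\epsilon2|\bar f||\nu|$ in a neighborhood of that state. Up to the exit time,

$$|\nu|^2+\int|\dot q|\le C\,S(0).$$

Since $S$ vanishes at $(\bar q,0)$, this proves (a).

(b) Suppose that there is no such point. Then on $\partial O$ the segment from $Lf(\cdot,0)$ to the outward normal $\nabla h_0$ never meets zero. The two normalized fields therefore have the same degree on $\partial O$. The first has degree zero, because it extends to $O$. By Hopf's theorem [16, §6], the degree of the second is the Euler characteristic of $O$. This is a contradiction. ∎

**Remark 5.** Consider a planar double integrator with a proportional-derivative law and a disc that does not contain the target. With $L=I$, the trap lies at the point of the disc farthest from the target. For the single integrator mentioned in Section 1, the same point is a saddle.

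## 4 Illustrative Examples

The following calculations are analytic and use the obstacles of [1].

### 4.1 The proportion of deadlock poses

Consider a disc of radius $r$ whose center is at distance $d>r$ from the target. At a boundary point, let $\beta\in[0,\pi]$ be the angle between the outward normal and the direction to the target. A fraction $\beta/\pi$ of the headings at that point lies in $D$.

In complex notation, write $p=-d+re^{i\varphi}$. For $0\le\varphi\le\pi$,

$$\beta=\varphi-\arg(d-re^{i\varphi})=\varphi+\sum_{k\ge1}\frac{(r/d)^k}k\sin k\varphi.$$

Averaging over $\varphi$ and applying Theorem 1, we find that the proportion of contact poses that are deadlocks is

$$\frac12+\frac2{\pi^2}\sum_{k\text{ odd}}\frac{(r/d)^k}{k^2}.$$

This lies strictly between $1/2$ and $3/4$. It is about $53.0\%$ for the simulation in [1], where $r=0.3$ and $d=2$. It is about $55.7\%$ for the experiment, where $r=0.2$ and $d=\sqrt{0.52}$.

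### 4.2 Deadlock from far away

The simulated obstacle is centered at $(-2,0)$. Start the robot at rest at $p=(x_0,0)$, with $x_0<-2.3$ and $\theta=\psi=0$. By (4), it stays on the axis with $\omega=0$ and $0\le v\le k_\rho|x_0|$. Its position converges monotonically, and $v$ is integrable.

If the limit position were short of the obstacle, we would eventually have $\dot v\ge c$ whenever $v$ is small. This contradicts integrability. So the solution approaches the pose $((-2.3,0),0)\in D$, with $v\to0$ along a sequence of times, and Theorem 1(a) applies.

All these initial states therefore lie in the open set $\mathcal B$. For the single integrator, an arbitrarily small lateral offset from this half-axis suffices to pass the obstacle. For the controller of [1], every sufficiently small perturbation of such an initial state still ends in deadlock.

At the same pose, $\partial_\nu f=-\operatorname{diag}(k_z,\ k_\omega+k_\alpha+k_\rho)$ for the law (9). Thus Theorem 3 applies there for all positive gains and every diagonal weight.

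## 5 Conclusions

Under the controller of [1], the robot can stop at every contact pose where its virtual velocity points into the obstacle, and these poses attract an open set of states. The reason is that the barrier acts as friction, under which a slow robot that is pushed forward can turn only by advancing. Under the local hypotheses of Theorems 3 and 4, trapping survives changes of barrier, cost, and robot. We have not determined the full basin of deadlock for a fixed tuning, or classified the borderline headings of Theorem 1.

## Appendix A: Proof of Proposition 1

All constants depend only on $\ell$, $\bar m$, and $M$. Differential inequalities hold almost everywhere.

By (5), $\mu_1\ge\mu_0-\mu_2|n|/|b|$. Since $|n|\le C|\nu|$ and $|b|\ge1/M$,

$$\mu_1+\mu_2|\nu|\ge c.\tag{A1}$$

Let $T=\frac12(v^2+\ell\omega^2)$, so that $\dot T=\mu_1\,b\cdot n-\mu_2|n|^2$. If $b\cdot n\ge0$, substitute (5) and use the Cauchy–Schwarz inequality. If $b\cdot n<0$, discard the first term. In both cases,

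$$\dot T\le\mu_0(b\cdot n)^+-(1-\bar m)\mu_2|n|^2.\tag{A2}$$

Choose $N$, then $C_1$, then $K$, so that

$$N(1-\bar m)|n|^2\ge(M^2+1)|\nu|^2,\qquad N\mu_0|b||n|\le C_1(|v|+|\omega|),\qquad K=2M^3(C_1+1).$$

Put $y=|\omega|-Kv$. Since $\rho b_v\ge M^{-2}$ and $|b_\omega|\le M$, equation (4) gives

$$\dot y\le-M(C_1+1)\mu_1+\mu_2\big(K\rho^2v-\ell|\omega|\big).\tag{A3}$$

*The initial phase.* Wherever $v<0$, equation (4) gives $\dot v\ge0$. So $\{t:v(t)<0\}$ is an initial interval $[0,t_0)$, possibly empty. On this interval, $y=|\omega|+K|v|\ge|\nu|$. By (A3) and (A1),

$$\dot y\le-c(\mu_1+\mu_2|\nu|)\le-c.$$

Hence $t_0\le C|\nu(0)|$, and $|\nu|\le C|\nu(0)|$ on $[0,t_0)$. This proves (i), and also shows that $\int_0^{t_0}|\omega|\le C|\nu(0)|^2$.

*The forward phase.* For $t\ge t_0$ we have $v\ge0$. Define

$$E=NT+\tfrac12(y^+)^2.$$

Then $c|\nu|^2\le E\le C|\nu|^2$. Where $y>0$, both $y$ and $Kv$ are at most $|\omega|$. So the second term of (A3) contributes at most $M^2\mu_2\omega^2$ to $y^+\dot y$. Together with (A2), this gives

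$$\dot E\le-M(C_1+1)\mu_1y^+-\mu_2|\nu|^2+N\mu_0(b\cdot n)^+.$$

If $b\cdot n\ge0$, then $\mu_1\ge\mu_0\ge1/M$. Using $|\omega|\le y^++Kv$, we get

$$\dot E\le-(C_1+1)y^++C_1\big((K+1)v+y^+\big)=-y^++C_1(K+1)v.$$

If $b\cdot n<0$, then $y^+\le|\nu|$ and (A1) give

$$\dot E\le-(\mu_1+\mu_2|\nu|)\,y^+\le-cy^+.$$

Using $|\omega|\le y^++Kv$ once more, in both cases we obtain

$$\dot E+c|\omega|\le Cv.$$

Integrating from $t_0$ and adding the bounds from the initial phase proves (ii). ∎
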